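\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eqdist}{\overset{d}{=}}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{The exact tail condition for Kotlarski's lemma in dyadic models under four-wise independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the independence and integrability conditions of \citet{fm} can be weakened in the model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$ on a finite bipartite network.
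Suppose that the latent variables are jointly independent with nonvanishing characteristic functions, that node $i$ has at least two neighbors, and that the largest degree of these neighbors is $d$.
Then the distribution of $\alpha_i$ is identified up to location among all four-wise independent alternatives if the outcomes have tails $o(x^{-1/r})$, where $r=1+\lceil d/2\rceil$.
On every network, we construct an example showing that $o$ cannot be replaced by $O$.
Against three-wise independent alternatives, identification can fail on every network even with exponential tails.
\end{abstract}

\section{Introduction}

Nonparametric identification of latent distributions rests on independence assumptions, and it is useful to know how much independence is needed.
The lemma of \citet{kotlarski} recovers the distributions of three independent variables from two sums.
Building on its extension by \citet{ew}, \citet{fm} identify the distributions in the dyadic model $y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}$.
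Their Assumption 1 requires the latent variables to be integrable with zero means and jointly independent.

Independence has been relaxed in several ways in related models, including conditional mean restrictions \citep{schennach04}, subindependence \citep{schennach19}, and dependence within groups of factors \citep{benmoshe}.
For the recovery of an unknown mixing matrix, see \citet{mz} and \citet{rsz}.
The closest result for our purposes is the conditional mean version of Kotlarski's identity in \citet{schennach04}.
As we recall in Section \ref{sec:classical}, it implies that four-wise independence is enough in the dyadic model when the latent variables are integrable and their characteristic functions (CF) have no zeros.

In this paper, we replace the first moment by the exact tail condition, which turns out to depend on the network.
Let the true latent variables be $K$-wise independent, $4\le K\le\infty$, with nonvanishing CFs.
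Take a node with at least two neighbors, let $d$ be the largest degree of a neighbor, and put
\begin{equation}\label{eq:r}
r(d)=\min\{K,\ 1+\lceil d/2\rceil\}.
\end{equation}
Theorem \ref{th:pos} shows that the distribution of this node's effect is identified up to location among all four-wise independent alternatives if the outcomes have tails $o(x^{-1/r(d)})$.
Theorem \ref{th:neg} gives a counterexample with tails $O(x^{-1/r(d)})$, for every network, node, and $K$.
The critical moment is therefore $1/2$ in the networks of \citet{fm}.
Under joint independence, it is $1/3$ in a complete $3\times3$ network, $1/4$ in a complete $5\times5$ network, and so on.
Theorem \ref{th:three} shows that the order four cannot be lowered: on every finite network, three-wise independence can fail to identify the kurtosis of the effects, even with exponential tails and nonvanishing CFs.

Theorem \ref{th:neg} builds on a known anomaly: without first moments, the mean of a sum is not determined by the marginal distributions of the summands \citep{simons,chenshepp}.
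Our series \eqref{eq:double} is a form of the doubling construction in \citet[Example 2.6]{prww}, whose Proposition 2.4 shows that tails $o(1/x)$ exclude the anomaly for constant sums.
These papers allow arbitrary dependence.
To our knowledge, neither the exponents \eqref{eq:r} nor the counterexamples for the dyadic model have appeared before.

\section{Classical lemma and its conditional mean version}\label{sec:classical}

Let $Y_1=M+U_1$ and $Y_2=M+U_2$.
If $M,U_1,U_2$ are jointly independent with nonvanishing CFs, then the distribution of $(Y_1,Y_2)$ determines their distributions up to location \citep{kotlarski}.
No moments are needed.
If the variables are integrable, it is enough that $M$ be independent of $U_1$ and that $\E[U_2\mid Y_1]=0$, because then
\begin{equation}\label{eq:mean}
\frac{\phi_M'(t)}{\phi_M(t)}=\frac{\ii\E[Y_2e^{\ii tY_1}]}{\phi_{Y_1}(t)}
\end{equation}
wherever $\phi_{Y_1}(t)\ne0$ \citep{schennach04}.

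\citet{fm} take $M=\alpha_1$, $U_1=\eta_a+\varepsilon_{1,a}$, and $U_2=\eta_b+\varepsilon_{1,b}$.
Only five latent variables occur, so Kotlarski's lemma applies under five-wise independence.
Under four-wise independence, each of $\eta_b$ and $\varepsilon_{1,b}$ is independent of $Y_1$, but their sum need not be.
With zero means, linearity of conditional expectation still gives \eqref{eq:mean}.
Neither argument covers four-wise independence without means, or three-wise independence.

\section{Application to dyadic models}

Consider a finite bipartite network without isolated nodes, whose two sides we call rows and columns.
For each link $(i,\ell)$ we observe
\[
y_{i,\ell}=\alpha_i+\eta_\ell+\varepsilon_{i,\ell}.
\]
Collect all effects and errors in a vector $Z=(Z_v)_{v\in\Lat}$, and let $N=|\Lat|$.
A \emph{structure} is a distribution of $Z$.
It is \emph{$k$-wise independent} if every set of at most $k$ coordinates is jointly independent, so that $k=\infty$ means joint independence.
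Two structures are \emph{equivalent} if they give the same joint distribution of all outcomes.
Tildes refer to the second of two structures.
We say that $\xi$ has tails $o(x^{-p})$ if $\P(|\xi|>x)=o(x^{-p})$ as $x\to\infty$, and likewise for $O$.
The constants $c,C>0$ may change from line to line.

\subsection{Case of four-wise independence: identification}

Fix a row $1$ linked to two distinct columns $a$ and $b$, and let $d$ be the degree of $b$.

We begin with the intuition.
Put $X_0=-\eta_b$ and $X_j=\alpha_j+\varepsilon_{j,b}$ for the rows $j$ linked to $b$.
Since $y_{j,b}=X_j-X_0$, the data reveal these $d+1$ variables up to a common shift.
Identity \eqref{eq:mean} concerns a mean, so shifts of size $x$ matter when their probability is of order $1/x$.
A large shift can be corrected by a majority vote, unless most of the $X_j$ are themselves large.
The smallest strict majority of $d+1$ is $1+\lceil d/2\rceil$.
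Under $K$-wise independence and tails $x^{-p}$, that many variables exceed $x$ with probability $O(x^{-p\,r(d)})$.
This suggests the threshold $p=1/r(d)$.
The proof must also deal with tied votes, and with alternatives that are less independent than the true structure.

\begin{assumption}\label{as:ind}
The true structure is $K$-wise independent, where $4\le K\le\infty$.
\end{assumption}

\begin{assumption}\label{as:zero}
Either $\phi_{y_{1,a}}$ has no real zeros, or $y_{1,a}$ is integrable and $\phi_{y_{1,a}}$ and $\phi_{y_{1,a}}'$ have no common real zeros.
\end{assumption}

\begin{assumption}\label{as:tail}
Every outcome has tails $o(x^{-1/r})$, where $r=r(d)$.
\end{assumption}

Assumptions \ref{as:zero} and \ref{as:tail} concern only observables.
The first follows from Assumptions 1 and 2 of \citet{fm} by their Lemma 1.
The second holds if the outcomes have finite absolute moments of order $1/r$.

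The majority vote is implemented by a deterministic inequality.
It involves the shifted variables only through products of pairs, so pairwise independence will suffice to compute its expectation.
Write $\br{x}=|\sin(x/2)|$, which is even, subadditive, and at most one.
For a vector $u$, let $Q(u)=\sum_{j<k}u_ju_k$ and let $u_{(k)}$ be its $k$-th largest entry.

\begin{lem}\label{lem:vote}
For each integer $r\ge2$ there is a constant $C_r$ with the following property.
Take real numbers $x_0,\dots,x_{2r-3},\theta$, and put $\tilde x_j=x_j+\theta$, $u_j=\br{x_j}$, $\tilde u_j=\br{\tilde x_j}$, $\tau=\br{\theta}$, and
\[
R=Q(\tilde u)-Q(u)+C_r\,u_{(1)}u_{(r)}.
\]
Then
\begin{align}
\tau^2&\le 2u_{(r-1)}+4R,\label{eq:vote1}\\
|\sin\tilde x_1-\sin x_1-\sin\tilde x_0+\sin x_0|&\le 24R.\label{eq:vote2}
\end{align}
\end{lem}

\begin{proof}
Each of $u_j,\tilde u_j,\tau$ is at most the sum of the other two.
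Let $J$ index the $r-1$ largest entries of $u$. Its complement also has $r-1$ elements.
Put
\[
m=u_{(r)},\qquad H=u_{(1)}m,\qquad S=\tau\sum_{j\in J}\tilde u_j.
\]
Since $\tau\le u_{(r-1)}+\sum_{j\in J}\tilde u_j$, we have $\tau^2\le\tau u_{(r-1)}+S$. Together with $m^2\le H$, this gives
\begin{equation}\label{eq:tau}
\tau\le u_{(r-1)}+\sqrt S,\qquad \tau m\le H+\sqrt{HS}.
\end{equation}

Define $(w_j,\tilde w_j)=(\tilde u_j+\tau,\tilde u_j)$ for $j\in J$ and $(w_j,\tilde w_j)=(0,\tau)$ for $j\notin J$.
With $Q_J=Q((\tilde u_j)_{j\in J})$,
\[
Q(\tilde w)=Q_J+(r-1)S+\tbinom{r-1}{2}\tau^2,\qquad
Q(w)=Q_J+(r-2)S+\tbinom{r-1}{2}\tau^2,
\]
so $Q(\tilde w)-Q(w)=S$.
We have $u_j\le w_j$ on $J$ and $u_j\le m$ off $J$, whence $Q(u)\le Q(w)+CH$.
The entries of $\tilde w$ and $\tilde u$ differ by at most $m$ and are at most $u_{(1)}+\tau$, whence $Q(\tilde w)\le Q(\tilde u)+C(H+\tau m)$.
By \eqref{eq:tau},
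\[
S\le Q(\tilde u)-Q(u)+C(H+\sqrt{HS}),
\]
where $C$ depends only on $r$.
Since $C\sqrt{HS}\le S/2+C^2H/2$, we get $S+H\le2R$ for a suitable $C_r$.
Now \eqref{eq:vote1} follows from \eqref{eq:tau}.

By the sum-to-product formulas, the left side of \eqref{eq:vote2} equals $4\tau\br{x_1-x_0}\br{x_1+\tilde x_0}$.
Let $c_j=\tilde u_j$ for $j\in J$ and $c_j=u_j$ otherwise.
If $0$ and $1$ are both in $J$ or both outside it, then $\br{x_1-x_0}=\br{\tilde x_1-\tilde x_0}\le c_0+c_1$.
Otherwise $\br{x_1+\tilde x_0}=\br{\tilde x_1+x_0}\le c_0+c_1$.
In either case the left side of \eqref{eq:vote2} is at most
\[
4\tau(c_0+c_1)\le4(S+2\tau m)\le4(2S+3H)\le24R.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:pos}
Under Assumptions \ref{as:ind}, \ref{as:zero}, and \ref{as:tail}, every equivalent four-wise independent structure satisfies $\tilde\alpha_1\eqdist\alpha_1+\beta$ for some constant $\beta$.
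\end{theorem}

\begin{proof}
\emph{Step 1: coupling and tails.}
Realize $Z$ and $\tilde Z$ on one probability space so that their outcomes coincide, by drawing each from its conditional distribution given the outcomes.
Since $d\ge2r-3$, we may label rows $1,\dots,2r-3$ linked to $b$.
Define $X_0,\dots,X_{2r-3}$ as above, and $\tilde X_j$ likewise.
Then $\tilde X_j=X_j+T$ for all $j$, where $T=\eta_b-\tilde\eta_b$.
We apply Lemma \ref{lem:vote} with $x_j=sX_j$ and $\theta=sT$, and let $s\to0$.

Each latent variable $\xi$ of either structure enters an outcome $\xi+\xi'$ with $\xi'$ independent of $\xi$.
For $c$ with $\P(|\xi'|\le c)\ge1/2$, we have $\P(|\xi|>x+c)\le2\P(|\xi+\xi'|>x)$.
Thus all latent variables have tails $o(x^{-1/r})$.
Also, if any $\xi$ has tails $o(x^{-p})$ and $q>p>0$, dominated convergence gives
\begin{equation}\label{eq:mom}
\E\br{s\xi}^q\le\int_0^1q\lambda^{q-1}\P(|\xi|>\lambda/|s|)\,d\lambda=o(|s|^p).
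\end{equation}
In particular, $\E u_j$ and $\E\tilde u_j$ are $o(|s|^{1/r})$.

Take $q=1/(r-1)\in(1/r,1]$. Summing over subsets $A$ of $\{0,\dots,2r-3\}$, we have
\[
u_{(1)}u_{(r)}\le\sum_{|A|=r}\prod_{j\in A}u_j^q,\qquad
u_{(r-1)}\le\sum_{|A|=r-1}\prod_{j\in A}u_j^q.
\]
Substitute $u_0^q=\br{s\eta_b}^q$ and $u_j^q\le\br{s\alpha_j}^q+\br{s\varepsilon_{j,b}}^q$, and expand.
Each resulting product involves $r$ or $r-1$ distinct latent variables, which are independent because $r\le K$.
By \eqref{eq:mom},
\begin{equation}\label{eq:order}
\E[u_{(1)}u_{(r)}]=o(|s|),\qquad \E u_{(r-1)}=o(|s|^{1-1/r}).
\end{equation}

\emph{Step 2: large shifts are rare.}
By four-wise independence, the $X_j$ are pairwise independent, and so are the $\tilde X_j$.
Hence $\E[Q(\tilde u)-Q(u)]=\sum_{j<k}(\E\tilde u_j\E\tilde u_k-\E u_j\E u_k)$.
Since $|\E\tilde u_j-\E u_j|\le\E\tau$, it follows that
\begin{equation}\label{eq:ER}
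0\le\E R\le o(|s|^{1/r})\E\tau+o(|s|).
\end{equation}
Suppose that $\E\tau=O(|s|^{(k-1)/r})$ for some $1\le k\le r-1$, which is trivially true for $k=1$.
Then \eqref{eq:vote1}, \eqref{eq:order}, and \eqref{eq:ER} give $1-\operatorname{Re}\phi_T(s)=2\E\tau^2=o(|s|^{k/r})$.
The truncation inequality
\[
\P(|T|>2/h)\le\frac1h\int_{-h}^h(1-\operatorname{Re}\phi_T(s))\,ds
\]
shows that $T$ has tails $o(x^{-k/r})$.
As $k/r<1$, \eqref{eq:mom} yields $\E\tau=o(|s|^{k/r})$.
By induction and \eqref{eq:ER},
\begin{equation}\label{eq:final}
\E\tau=o(|s|^{1-1/r}),\qquad\E R=o(|s|).
\end{equation}

\emph{Step 3: a substitute for \eqref{eq:mean}.}
Write $y=y_{1,a}$ and $U=\{t:\phi_y(t)\ne0\}$.
All remainders below are uniform for $t$ in compact subsets of $U$.
Independence of $\alpha_1,\eta_a,\varepsilon_{1,a},\varepsilon_{1,b}$ gives
\[
G(t,s):=\frac{\E e^{\ii ty+\ii sX_1}}{\phi_y(t)}=\frac{\phi_{\alpha_1}(t+s)}{\phi_{\alpha_1}(t)}\,\phi_{\varepsilon_{1,b}}(s),
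\]
and similarly for $\tilde G$.
Since $|e^{\ii x}-1|=2\br{x}$, we have $G-1=o(|s|^{1/r})$ and, by \eqref{eq:final}, $\tilde G-G=o(|s|^{1-1/r})$.
Because $r\ge2$, the principal logarithm satisfies
\begin{equation}\label{eq:log}
\Log(\tilde G/G)=(\tilde G-G)/G+O(|\tilde G-G|^2)=\tilde G-G+o(|s|).
\end{equation}
Next multiply the expression inside the absolute value in \eqref{eq:vote2} by $2\ii e^{\ii ty}/\phi_y(t)$ and take expectations.
Each of $X_0$ and $\tilde X_0$ is independent of $y$, so \eqref{eq:final} gives
\begin{equation}\label{eq:odd}
(\tilde G-G)(t,s)-(\tilde G-G)(t,-s)=2\ii\E[\sin s\tilde X_0-\sin sX_0]+o(|s|).
\end{equation}
Let $g$ be a continuous logarithm of $\phi_{\tilde\alpha_1}/\phi_{\alpha_1}$ on $U$ with $g(0)=0$.
For small $s$, the left side of \eqref{eq:log} is $g(t+s)-g(t)+\Log(\phi_{\tilde\varepsilon_{1,b}}(s)/\phi_{\varepsilon_{1,b}}(s))$.
Combining \eqref{eq:log} and \eqref{eq:odd}, we obtain
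\[
g(t+s)-g(t-s)=\chi(s)+o(|s|),
\]
where $\chi$ does not depend on $t$.

If $[t,t+h]\subset U$, splitting this interval into $n$ equal parts shows that $g(t+h)-g(t)=\lim_n n\chi(h/(2n))$.
For small $h>0$, the same limit equals $g(h)$.
Thus $g$ is continuous and additive near zero, and it is locally affine on $U$ with a single slope.
Since $g(-h)=\overline{g(h)}$ near zero, the slope is $\ii\beta$ with $\beta$ real.
Therefore $\psi(t)=e^{-\ii\beta t}\phi_{\tilde\alpha_1}(t)$ is a constant multiple of $\phi_{\alpha_1}(t)$ on each component of $U$, and the constant is one on the component containing zero.

\emph{Step 4: zeros.}
If $\phi_y$ has no zeros, we are done.
Otherwise we cross the zeros by differentiability, following the idea of \citet{ew}.
By Assumption \ref{as:zero}, each bounded interval contains finitely many zeros.
Since $y$ is integrable, so are $\alpha_1$ and $\tilde\alpha_1$, and both $\psi$ and $\phi_{\alpha_1}$ are continuously differentiable.
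At a zero $t_0$ of $\phi_y$, the values $\phi_{\alpha_1}(t_0)$ and $\phi_{\alpha_1}'(t_0)$ cannot both vanish, as $\phi_y'(t_0)\neq0$.
Continuity of $\psi$ and $\psi'$ then forces the constants on the two sides of $t_0$ to agree.
Hence $\psi=\phi_{\alpha_1}$ everywhere.
\end{proof}

\subsection{Case of four-wise independence: a matching counterexample}

Under four-wise independence with nonvanishing CFs,
\[
|\phi_{\alpha_1}(t)|^2=\frac{\phi_{y_{1,a}}(t)\,\phi_{y_{1,b}}(-t)}{\phi_{y_{1,a}-y_{1,b}}(t)},
\]
so a counterexample can change only the phase of $\phi_{\alpha_1}$.
Ours replaces $\alpha_1$ by its mirror image.
We first solve the problem with signed measures, and then make them positive by adding noise.

For a finite signed measure $\nu$ on $\mathbb Z^{\Lat}$, write $\hat\nu(z)=\sum_n\nu(\{n\})\prod_vz_v^{n_v}$, where $|z_v|=1$, and abbreviate $z_{i,\ell}=z_{\varepsilon_{i,\ell}}$.
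The image of $\nu$ under the map from latent variables to outcomes is determined by the restriction of $\hat\nu$ to
\[
\Tor=\Big\{z:\ z_{\alpha_i}=\prod_\ell z_{i,\ell}\text{ for all }i,\quad z_{\eta_\ell}=\prod_iz_{i,\ell}\text{ for all }\ell\Big\},
\]
where the products run over links.
Call $\nu$ \emph{$k$-null} if all its marginals on at most $k$ coordinates vanish.
Equivalently, $\hat\nu(z)=0$ whenever at most $k$ of the $z_v$ differ from one.

\begin{lem}\label{lem:noise}
Let $P=\bigotimes_vP_v$ and $\tilde P=\bigotimes_v\tilde P_v$, where the factors are signed measures on $\mathbb Z$ of total mass one.
Let $\nu$ be $k$-null, with $\hat\nu=\hat P-\hat{\tilde P}$ on $\Tor$.
Let $\Lambda$ be a $K$-wise independent structure, $K\ge k$, with marginals $\Lambda_v$.
If $\Lambda*P$ and $\Lambda*(\tilde P+\nu)$ are nonnegative, then they are equivalent structures.
The first is $K$-wise independent with marginals $\Lambda_v*P_v$, and the second is $k$-wise independent with marginals $\Lambda_v*\tilde P_v$.
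\end{lem}

\begin{proof}
Both measures have mass one.
Convolution commutes with taking images under linear maps, in particular under the outcome map and the coordinate projections.
A convolution of two product measures is the product of the convolutions of their factors.
\end{proof}

Call a structure \emph{homogeneous} if the row effects share one distribution, the column effects share one, and the errors share one.
This combines Assumptions 4 and 5 of \citet{fm}.

\begin{theorem}\label{th:neg}
Fix $4\le K\le\infty$, a network, and a nonempty set $I$ of rows whose neighbors all have degree at most $d$.
There exist a $K$-wise independent structure and an equivalent four-wise independent structure such that:
\begin{enumerate}[label=(\roman*)]
\item all latent variables and outcomes have nonvanishing CFs and tails $O(x^{-1/r(d)})$;
\item for $i\in I$, $\tilde\alpha_i\eqdist-\alpha_i$, and this distribution is not a translate of that of $\alpha_i$;
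\item if $I$ contains all rows, both structures are homogeneous.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=r(d)$.

\emph{Step 1: hiding a unit shift inside a column.}
For $|\zeta|=1$, we have $(\zeta^n-1)^2=(\zeta^{2n}-1)-2(\zeta^n-1)$. Telescoping gives
\begin{equation}\label{eq:double}
\zeta-1=-\sum_{k\ge0}2^{-k-1}(\zeta^{2^k}-1)^2.
\end{equation}
Fix a link $(i,\ell)$ with $i\in I$ and put $\zeta=z_{i,\ell}$.
On $\Tor$, we have $\zeta=z_{\eta_\ell}\prod_{j\ne i}z_{j,\ell}^{-1}$, a product of at most $d$ factors.
Split it as $AB$, where each of $A$ and $B$ collects at most $\lceil d/2\rceil$ factors, and an empty product is one.
Define a finite signed measure $\gamma_{i,\ell}$ by
\[
\hat\gamma_{i,\ell}(z)=-\sum_{k\ge0}2^{-k-1}(\zeta^{2^k}-1)\Big[(A^{2^k}-1)-\zeta^{2^k}(B^{-2^k}-1)\Big].
\]
It has three properties.
\begin{enumerate}[label=(\alph*)]
\item On $\Tor$, the bracket equals $\zeta^{2^k}-1$, so $\hat\gamma_{i,\ell}=z_{i,\ell}-1$ by \eqref{eq:double}.
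\item $\hat\gamma_{i,\ell}$ vanishes if $\zeta=1$ or $A=B=1$. So it vanishes unless at least two variables of column $\ell$, that is, two among $z_{\eta_\ell}$ and the $z_{j,\ell}$, differ from one.
\item Let $\mathcal W$ be the set of vectors in $\{-2,\dots,2\}^{\Lat}$ with at most $1+\lceil d/2\rceil$ nonzero entries. Expanding the summands shows that
\[
|\gamma_{i,\ell}|\le C\omega,\qquad\text{where }\ \omega=\sum_{w\in\mathcal W}\sum_{k\ge0}2^{-k}\delta_{2^kw}.
\]
\end{enumerate}

\emph{Step 2: a signed example.}
Fix $i\in I$ and label its neighbors $1,\dots,n$.
Put $x_0=1/z_{\alpha_i}$ and $x_\ell=z_{i,\ell}$, so that $x_0x_1\cdots x_n=1$ on $\Tor$.
Let $h(x)=x-1/x$, and for $\kappa>0$ define
\[
\hat P_i=\prod_{j=0}^n(1+\kappa h(x_j)),\qquad\hat{\tilde P}_i=\prod_{j=0}^n(1-\kappa h(x_j)).
\]
Call a product of three factors $x_j-1$ with distinct indices a \emph{triple}.
We claim that on $\Tor$ the difference $\hat P_i-\hat{\tilde P}_i$ is a finite sum of triples, each multiplied by a real Laurent polynomial and a positive power of $\kappa$.

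Only odd powers of $\kappa$ occur in the difference.
The terms of degree at least three have the required form because $x-1$ divides $h(x)$.
For the linear term, use the identity
\[
h(x)+h(x')+h(x'')=(x-1)(x'-1)(x''-1)\quad\text{when }xx'x''=1.
\]
By telescoping, on $\Tor$,
\[
\sum_{j=0}^nh(x_j)=\sum_{k=1}^{n-1}(x_0\cdots x_{k-1}-1)(x_k-1)(x_{k+1}\cdots x_n-1).
\]
The first factor is a polynomial combination of the $x_j-1$ with $j<k$, and the last is a polynomial combination of those with $j>k$.
This proves the claim.

In every triple, replace each factor $x_\ell-1$ with $\ell\ge1$ by $\hat\gamma_{i,\ell}$, and call the resulting sum $\hat\nu_i$.
By (a), $\hat\nu_i=\hat P_i-\hat{\tilde P}_i$ on $\Tor$.
Different columns have disjoint sets of variables, and $z_{\alpha_i}$ belongs to none of them.
By (b), a modified triple therefore vanishes unless at least $1+2+2=5$ variables differ from one.
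So $\nu_i$ is $4$-null.
Now set
\[
\hat P=\prod_{i\in I}\hat P_i,\qquad\hat{\tilde P}=\prod_{i\in I}\hat{\tilde P}_i,\qquad
\hat\nu=\prod_{i\in I}(\hat{\tilde P}_i+\hat\nu_i)-\hat{\tilde P}.
\]
These measures satisfy the conditions on $P,\tilde P,\nu$ in Lemma \ref{lem:noise} with $k=4$.
Both $P$ and $\tilde P+\nu$ are polynomials in $\kappa$ with constant term $\delta_0$.
Their coefficients lie in the convolution algebra $\mathcal A$ generated by the point masses and the $\gamma_{i,\ell}$.

\emph{Step 3: a $K$-wise independent vector that dominates $\omega$.}
Let $q_k=2^{k_0+\lceil k/r\rceil}$ for $k\ge0$, with the integer $k_0$ so large that $N\sum_k1/q_k\le1/2$.
We use the polynomial construction of \citet{joffe}.
Identify $\Lat$ with $N$ distinct points of the field with $q_k$ elements.
Draw a uniformly random polynomial of degree less than $\min\{K,N\}$ over this field, and let $b_{k,v}$ indicate that it vanishes at $v$.
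By interpolation, the indicators $(b_{k,v})_v$ are $K$-wise independent with mean $1/q_k$.
Any $m$ of them all equal one with probability $q_k^{-\min\{m,K\}}$.

Make these draws independently over $k$.
Let $\xi_{k,v}$ be uniform on $\{-2,\dots,2\}$, independent of each other and of the polynomials, and put
\[
V_v=\sum_{k\ge0}2^kb_{k,v}\xi_{k,v}.
\]
The sum is almost surely finite.
The coordinates of $V$ are $K$-wise independent, symmetric, and identically distributed.
If $|V_v|\ge2^{k+1}$, then $b_{j,v}=1$ for some $j\ge k$, which has probability $O(2^{-k/r})$.
So $V_v$ has tails $O(x^{-1/r})$.

With probability at least $1/2$, all indicators at levels other than $k$ vanish.
Hence, for $w\in\mathcal W$,
\[
\P(V=2^kw)\ge\tfrac12\,5^{-N}q_k^{-r}\ge c\,2^{-k}.
\]
For $w\ne0$ the points $2^kw$ are distinct, and $\P(V=0)\ge1/2$.
Since $\mathcal W$ is finite, $\omega\le C\Law(V)$.

\emph{Step 4: positivity.}
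Take independent copies $V^{(1)},V^{(2)},\dots$ of $V$.
Independently of them, take independent counts $n_v$ with $\P(n_v=j)=2^{-j-1}$ for $j\ge0$.
Let $\Lambda$ be the distribution of the vector $W$ with coordinates
\[
W_v=\sum_{j=1}^{n_v}V_v^{(j)}.
\]
These coordinates are $K$-wise independent, with the common CF $\varphi=1/(2-\phi_{V_v})>0$.
Moreover,
\[
\P(|W_v|>x)\le\sum_{j\ge1}2^{-j-1}j\P(|V_v|>x/j)=O(x^{-1/r}).
\]
All counts are positive with probability $2^{-N}$.
Given this event, $W$ has distribution $\Law(V)*\Lambda$, because the geometric distribution is memoryless.
Thus $\Law(V)*\Lambda\le2^N\Lambda$, and so $\omega*\Lambda\le C\Lambda$.

The signed measures $\mu$ that satisfy $|\mu|*\Lambda\le C_\mu\Lambda$ for some finite $C_\mu$ are closed under linear combinations and convolution.
They include the $\gamma_{i,\ell}$ and the point masses at the unit vectors and their negatives.
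They therefore include all of $\mathcal A$.
It follows that, for small $\kappa$, both $\Lambda*P$ and $\Lambda*(\tilde P+\nu)$ lie between $\Lambda/2$ and $2\Lambda$.
Lemma \ref{lem:noise} now gives the two structures, and the upper bound $2\Lambda$ gives their tails.

For $i\in I$ and every link $(i,\ell)$,
\[
\phi_{\alpha_i}(t)=\phi_{\tilde\varepsilon_{i,\ell}}(t)=\varphi(t)(1-2\ii\kappa\sin t),\qquad
\phi_{\tilde\alpha_i}(t)=\phi_{\varepsilon_{i,\ell}}(t)=\varphi(t)(1+2\ii\kappa\sin t).
\]
All other latent variables have CF $\varphi$.
None of these CFs vanishes, and hence neither does the CF of an outcome.
The ratio $\phi_{\tilde\alpha_i}/\phi_{\alpha_i}$ has continuous argument $2\arctan(2\kappa\sin t)$, which is not linear in $t$.
This proves (i), (ii), and (iii).
\end{proof}

The example is integer valued, but adding independent standard normal variables to all coordinates gives smooth densities and preserves (i)--(iii).

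We now turn to \emph{total identification}.
By this we mean that every equivalent four-wise independent structure has the same marginal distributions as the true one, up to location.
Theorems \ref{th:pos} and \ref{th:neg} also hold with rows and columns exchanged.
The first corollary concerns the partially connected network of \citet{fm}.

\begin{corollary}
Consider the network with links $(1,a)$, $(1,b)$, $(2,a)$.
Restrict attention to structures with $\varepsilon_{1,a}\eqdist\varepsilon_{1,b}\eqdist\varepsilon_{2,a}$, or to structures with $\alpha_1\eqdist\alpha_2$ and $\eta_a\eqdist\eta_b$.
Under Assumption \ref{as:ind}, total identification holds if the outcomes have nonvanishing CFs and tails $o(x^{-1/2})$.
This is false with $O(x^{-1/2})$, even when both restrictions are imposed and $K=\infty$.
\end{corollary}

\begin{proof}
Here $r(1)=r(2)=2$.
Theorem \ref{th:pos} gives the distributions of $\alpha_1$ and $\eta_a$, and division in $\phi_{y_{i,\ell}}=\phi_{\alpha_i}\phi_{\eta_\ell}\phi_{\varepsilon_{i,\ell}}$ gives that of $\varepsilon_{1,a}$.
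Either restriction supplies two of the remaining four distributions, and division supplies the other two.
For the last claim, apply Theorem \ref{th:neg} with $I=\{1,2\}$ and $d=2$.
\end{proof}

The second covers fully connected networks, among others.

\begin{corollary}
Suppose that every node has degree at least two.
Let $D$ be the largest integer such that every node has a neighbor of degree at least $D$. For the complete $m\times n$ network, $D=\min\{m,n\}$.
Under Assumption \ref{as:ind}, total identification holds if the outcomes have nonvanishing CFs and tails $o(x^{-1/r(D)})$.
For every such network and every $K\ge4$, this is false with $O(x^{-1/r(D)})$.
\end{corollary}

\begin{proof}
Since $r(\cdot)$ is nondecreasing, Theorem \ref{th:pos} applies to every node, and division gives the error distributions.
Some node has only neighbors of degree at most $D$, and Theorem \ref{th:neg} applies to it.
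\end{proof}

\subsection{Case of three-wise independence}

Three-wise independence still gives the convolution equation for each link.
With zero means and finite third moments, it also gives
\begin{equation}\label{eq:moments}
\E\alpha_1^2=\E[y_{1,a}y_{1,b}],\qquad\E\alpha_1^3=\E[y_{1,a}^2y_{1,b}].
\end{equation}
Within the following family of distributions, it gives nothing else.
Let $L_\sigma$ be the Laplace distribution with density $e^{-|x|/\sigma}/(2\sigma)$.

\begin{theorem}\label{th:three}
Fix a network, and let $\mu_v$ and $\tilde\mu_v$, $v\in\Lat$, be zero-mean distributions with finite support in $\mathbb Z$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\mu_v$ and $\tilde\mu_v$ have the same second and third moments, for every $v$;
\item $\mu_{\alpha_i}*\mu_{\eta_\ell}*\mu_{\varepsilon_{i,\ell}}=\tilde\mu_{\alpha_i}*\tilde\mu_{\eta_\ell}*\tilde\mu_{\varepsilon_{i,\ell}}$ for every link.
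\end{enumerate}
Then, for all large $\sigma$, the jointly independent structure with marginals $\mu_v*L_\sigma$ is equivalent to a three-wise independent structure with marginals $\tilde\mu_v*L_\sigma$.
If all degrees are at least two, conditions (i) and (ii) are also necessary for this conclusion.
\end{theorem}

\begin{proof}
Necessity of (ii) follows by dividing out the Laplace CF.
Necessity of (i) follows from \eqref{eq:moments} for the effects, and then by subtraction for the errors.

For sufficiency, let $P=\bigotimes_v\mu_v$ and $\tilde P=\bigotimes_v\tilde\mu_v$.
We adapt a standard argument for ideals generated by products of linear forms; see \citet{tohaneanu}.
Work in the ring of real Laurent polynomials in the link variables $z_{i,\ell}$, with $z_{\alpha_i}$ and $z_{\eta_\ell}$ given by the equations of $\Tor$.
Let $\mathfrak m$ be the ideal generated by all $z_{i,\ell}-1$.
For $S\subset\Lat$, put $\pi_S=\prod_{v\in S}(z_v-1)$.

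We first claim that if $|S|\le3$ and $S$ contains at most one effect, then the elements $z_v-1$ with $v\notin S$ generate $\mathfrak m$.
Modulo these elements, $z_{i,\ell}=1$ for every link whose error is not in $S$.
At most three links remain, so they form a forest.
A nonempty forest of links has at least two leaves, and hence a leaf whose effect is not in $S$.
The equation of that node shows that the variable of its remaining link also equals one.
Removing this link and repeating proves the claim.

Let $S$ consist of two errors.
Applying the claim to $S$ and then to each $S\cup\{v\}$ shows that $\pi_S\mathfrak m^2$ lies in the ideal generated by the $\pi_{S'}$ with $|S'|=4$.

Now let $\Phi$ be the restriction of $\hat P-\hat{\tilde P}$ to $\Tor$.
Multiply it by a monomial to obtain a polynomial, and expand in powers of the $z_{i,\ell}-1$.
By (i), $(z-1)^4$ divides $\hat\mu_v(z)-\hat{\tilde\mu}_v(z)$, so every term has degree at least four.
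By (ii), $\Phi$ vanishes when only one link variable differs from one, so every term involves at least two links.
Each term therefore lies in $\pi_S\mathfrak m^2$ for some pair $S$ of errors, and
\[
\Phi=\sum_{|S'|=4}c_{S'}\pi_{S'}
\]
for some Laurent polynomials $c_{S'}$.
Read with all $z_v$ as free variables, the right side is $\hat\nu$ for a finitely supported $3$-null measure $\nu$.

Let $f$ be the density of $\Lambda=L_\sigma^{\otimes N}$, and put $\rho=\tilde P+\nu$.
We have $|f(x-n)/f(x)-1|\le e^{\|n\|_1/\sigma}-1$, and $\rho$ has mass one.
Hence the density of $\Lambda*\rho$ is at least
\[
f(x)\Big(1-\sum_n|\rho(\{n\})|\,\big(e^{\|n\|_1/\sigma}-1\big)\Big),
\]
which is positive for large $\sigma$.
Lemma \ref{lem:noise} completes the proof.
\end{proof}

\begin{corollary}
On every finite network, there are a jointly independent structure and an equivalent three-wise independent structure that disagree on the fourth moment of every effect.
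Both are homogeneous, and all latent variables are symmetric, with exponential tails and nonvanishing CFs.
\end{corollary}

\begin{proof}
Let $\mu$ put mass $1/8$ at each of $\pm1$, and let $\mu'$ put mass $1/32$ at each of $\pm2$, with the remaining mass at zero.
Both have variance $1/4$ and positive CFs, and their fourth moments are $1/4$ and $1$.
In Theorem \ref{th:three}, assign $\mu$ to the rows, $\mu'$ to the columns, and $\delta_0$ to the errors.
For the second structure, exchange $\mu$ and $\mu'$.
\end{proof}

On the three-link network, the first of these structures satisfies Assumptions 1--5 of \citet{fm}.
The second satisfies all of them except joint independence.

\section{Conclusion}

For nonvanishing CFs and a node with at least two links, we have determined the trade-off between the order of independence and the tails.
Five-wise independence needs no moments, by Kotlarski's lemma.
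Four-wise independence identifies the node's distribution up to location under tails $o(x^{-1/r(d)})$, and can fail to do so under tails $O(x^{-1/r(d)})$.
Three-wise independence can fail even with exponential tails.
The counterexamples can be chosen so that the outcomes have exactly the distribution of a jointly independent model, and so no specification test can reveal the failure.

The negative results are worst-case statements, and the constants $\kappa$ and $\sigma$ in the examples depend on the network.
We leave open how quickly the identified set shrinks as the network grows.

\end{document}
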